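# A nearly distribution free limit law for the maximum marginal relative entropy of histograms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Huber (1981) used relative entropy to measure the random error of a projected histogram with $k$ equiprobable bins. In any one direction the law of this error does not depend on the sampled density $f$. For the maximum $E^*$ over all directions it does, and we ask by how much. Let the dimension $p\ge2$ be fixed, let $k\to\infty$ and $n/k\to\infty$, where $n$ is the sample size, and count empty bins as one half. If $f$ is continuous almost everywhere and bounded by a multiple of an integrable power of $1+|x|$, then $E^*$ has a Gumbel limit law. The density enters only through a factor $c(f)$ multiplying $k$ in the extreme value centering. This factor lies between two absolute constants, the same for all dimensions, and in the plane its range is exactly $(1/2,1)$. A slightly larger critical value is asymptotically valid uniformly over all densities.

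## 1. How much distribution freeness is lost?

A projection pursuit fit has to stop somewhere. A sensible place is where the worst marginal discrepancy between fit and data is no larger than sampling error alone would make it. For this we need the distribution of the largest marginal sampling error.

Huber (1981, Section 11) considered histograms with equal expected occupancy numbers. In a fixed direction, their relative entropy error behaves like a multiple of a chi-square variable, whatever the density. He pointed out that this property does not survive maximization over directions, and he left the limit law of the maximum open. The loss looks serious, since the density to be checked is a product of ridge functions that changes at every step of the pursuit.

We shall see that very little is lost when the bins are numerous. The reason is easiest to see in the plane. As the direction turns, the histogram renews itself at a speed governed by how fast the projected points change their ranks. This speed depends strongly on the density and on the direction. But during a half turn every pair of points changes order exactly once, so the total amount of shuffling is fixed. In $R^p$ the corresponding fact is that $p-1$ pairs in general position are tied simultaneously in exactly one direction.

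The closest earlier results are those of Sun (1991) and of Kuriki and Takemura (2008). They obtain significance levels for polynomial projection indices of fixed degree, for normal data, by the tube formula for smooth random fields. Bickel, Kur and Nadler (2018) let the dimension grow, again for normal data. Gumbel limits for rough Gaussian processes go back to Pickands (1969), and in density estimation to Bickel and Rosenblatt (1973). Qiao and Polonik (2018) extend them to growing manifolds. They require local isotropy after a linear change of coordinates, which we cannot assume, and their limit contains an integral over the manifold. The size of the corresponding integral is our main concern. I know of no earlier limit law for $E^*$ with $k\to\infty$, and of no bound on its dependence on the density.

## 2. The maximum random error of a histogram

Let $X_1,\dots,X_n$ be a sample from a density $f$ in $R^p$. The dimension $p\ge2$ is fixed, and $d=p-1$. By $X,X'$ we denote independent observations from $f$.

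For $a\ne0$ put $U_a(x)=P\{a^TX\le a^Tx\}$. The point $x$ belongs to bin number $J_a(x)=\max(1,\lceil kU_a(x)\rceil)$. Each bin $A_{a,j}=\{J_a=j\}$ is a slab of probability $1/k$, and its occupancy number $n_{a,j}$ has expectation $\lambda=n/k$. Huber's random errors are

$$E_a=-\frac1k\sum_{j=1}^k\log\frac{n_{a,j}}{\lambda},\qquad E^*=\sup_aE_a .$$

Inside the logarithm we replace an occupancy number $0$ by $1/2$. If $\lambda/\log k\to\infty$, this convention is immaterial: by (3.1) below, the probability of an empty bin in any direction then tends to 0. Throughout, limits are taken as

$$k\to\infty,\qquad\lambda\to\infty, \tag{2.1}$$

with no further restriction on the rates.

With the same convention, $2nE_a=\sum_j\ell(n_{a,j})$, where $\ell(m)=2[m-\lambda-\lambda\log(m/\lambda)]$. Let $N$ be Poisson with mean $\lambda$, and put

$$\mu=\mathbb E\,\ell(N),\qquad \sigma^2=\operatorname{var}\ell(N)-\frac{\operatorname{cov}(\ell(N),N)^2}{\lambda},\qquad T^*=\frac{2nE^*-k\mu}{\sigma\sqrt k}.$$

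This is the usual standardization for a single multinomial, compare Holst (1972). A Taylor expansion gives $\mu=1+O(1/\lambda)$ and $\sigma^2=2+O(1/\lambda)$. So if $k^3\log k=o(n^2)$, we may read $T^*$ as $(2nE^*-k)/\sqrt{2k}$. Finally, let

$$L=\sqrt{2d\log k},\qquad u_k=L+\frac1L\log\frac{2^dL^{2d-1}}{d!\sqrt{2\pi}} .$$

We call $f$ *regular* if it is continuous almost everywhere and $f(x)\le C(1+|x|)^{-p-\eta}$ for some $C$ and $\eta>0$. Examples are finite normal mixtures, multivariate Cauchy densities, and uniform densities on convex bodies.

**Proposition 2.1.** *For every regular density $f$ there is an affinely invariant number $c(f)>0$ such that, under (2.1), for all real $x$,*

$$P\{L(T^*-u_k)\le x\}\to\exp\big(-c(f)^de^{-x}\big).$$

Equivalently, the limit becomes the standard Gumbel law if $k$ is replaced by $c(f)k$ in $u_k$. A formula for $c(f)$ is given in (6.4). The next result answers our question.

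**Proposition 2.2.** *Let $f$ range over the regular densities in $R^p$.*

*(i) For every $p\ge2$, the factor $c(f)$ is not constant, but $1/(8\pi)\le c(f)\le5$.*

*(ii) For $p=2$, its range is exactly the open interval $(1/2,1)$. It equals $1/\sqrt2$ for normal densities, and $3/4$ for the uniform density on any convex body.*

*Example.* In the plane, reject a hypothesized regular density if $L(T^*-u_k)$ exceeds the upper 5% point of the standard Gumbel law. The asymptotic level is $1-0.95^{c(f)}$, which always lies between 2.5% and 5%. It is about 3.6% for normal densities and 3.8% for uniform ones on convex bodies.

These results concern a fixed $f$. A fitted density may be rough and may change with $n$, so we add a uniform statement. Its critical value exceeds $u_k$ by an amount tending to 0.

**Proposition 2.3.** *Under (2.1), with the supremum taken over all densities in $R^p$,*

$$\sup_fP_f\{T^*>L+5d\,(\log\log k)/L\}\to0 .$$

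## 3. Counting directions

In this section and the next, $f$ is arbitrary, and all constants and $o(1)$ terms are uniform in $f$. We call an event *likely* if its probability tends to 1.

We need the maximal inequality for Vapnik–Chervonenkis classes (Giné and Guillou 2001, Proposition 2.1) in the following form. Let $A$ range over the Boolean combinations of at most four half-spaces for which $P(A)\le\delta\le1/2$. Then

$$\mathbb E\sup_A\big|\#\{i:X_i\in A\}-nP(A)\big|\le C\Big(\sqrt{n\delta\log(1/\delta)}+\log(1/\delta)\Big). \tag{3.1}$$

**Lemma 3.1.** *Let $0<\delta<1$. The set of directions can be covered by at most $C(k/\delta^2)^d$ cells $D$, each with an exceptional set $F_D\subset R^p$, such that $P(F_D)\le\delta$, and $J_a(x)$ is the same for all $a\in D$ whenever $x\notin F_D$.*

**Proof.** Represent directions by points on the faces of $[-1,1]^p$. In the affine hull of a face, the equation $a^T(X-X')=0$ defines a random hyperplane.

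The cutting lemma of Chazelle and Friedman (1990) says that, given $m\ge1/\varepsilon$ hyperplanes, $R^d$ can be divided into $O(\varepsilon^{-d})$ possibly unbounded simplices such that the interior of each meets at most $\varepsilon m$ of the hyperplanes. Apply it, with $\varepsilon/2$, to a large sample of our random hyperplanes. The sets of hyperplanes meeting the interior of a simplex form a Vapnik–Chervonenkis class. By the uniform law of large numbers, we obtain $O(\varepsilon^{-d})$ closed cells whose interiors are each met with probability at most $\varepsilon$.

For such a cell $D$, let $\omega(x)$ be the conditional probability of this event given $X=x$. Then $\mathbb E\,\omega(X)\le\varepsilon$. If $a,b\in D$ put $x$ and $X'$ in opposite orders, the hyperplane meets the interior of $D$. Hence $|U_a(x)-U_b(x)|\le\omega(x)$.

Fix $b\in D$. Let $F_D$ be the set where $\omega\ge r$, or where $U_b$ is within $r$ of a multiple of $1/k$. Then $P(F_D)\le\varepsilon/r+2kr$. Take $r=\delta/(4k)$ and $\varepsilon=\delta^2/(8k)$. ∎

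## 4. Normal approximation

We first modify $\ell$ in the tails. Write $\Delta$ for the forward difference, and $Z=(N-\lambda)/\sqrt\lambda$. Both $\ell(N)-Z^2$ and $\sqrt\lambda\,\Delta\ell(N)-2Z$ tend to 0 in every $L_q$, $q<\infty$. This follows by Taylor expansion on $\{N\ge\lambda/2\}$, whose complement has probability at most $e^{-\lambda/8}$.

Let $\tilde\ell$ agree with $\ell$ on the integers $m\ge0$ with $|m-\lambda|\le\sqrt\lambda\log^2k$, and continue it linearly outside. By (3.1), it is likely that all $n_{a,j}$ lie in this range. The probability that $N$ or $N+1$ falls outside is smaller than any power of $1/k$. Hence $(\tilde\ell-\ell)(N)$ and $\sqrt\lambda\,\Delta(\tilde\ell-\ell)(N)$ are $O(k^{-2})$ in $L_2$.

Subtract from $\tilde\ell(N)$ its linear regression on $N$, normalize to variance 1, and call the result $\psi(N)$. Since $\operatorname{cov}(\psi(N),N)=\lambda\,\mathbb E\Delta\psi(N)$, we have

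$$\mathbb E\psi(N)=\mathbb E\Delta\psi(N)=0,\qquad \mathbb E\psi(N)^2=1,\qquad \lambda\,\mathbb E(\Delta\psi(N))^2\to2. \tag{4.1}$$

Moreover, with $\Lambda=C\log^8k$,

$$|\Delta\psi|\le\Lambda/\sqrt\lambda,\qquad|\Delta^2\psi|\le\Lambda/\lambda. \tag{4.2}$$

Indeed, if $\lambda\ge4\log^4k$, the range lies in $[\lambda/2,3\lambda/2]$ and we can differentiate $\ell$. Otherwise the crude bound $C\lambda$ for both differences suffices.

Put $S_a=k^{-1/2}\sum_j\psi(n_{a,j})$. The linear terms cancel in the sum, so it is likely that

$$T^*=(1+O(1/k))\sup_aS_a+O(1/k). \tag{4.3}$$

Let $\tilde S_a$ be the same sum calculated from $X_1,\dots,X_M$, where $M$ is an independent Poisson variable with mean $n$. Two directions $a,b$ determine a doubly stochastic matrix $\pi_{ij}=kP(A_{a,i}\cap A_{b,j})$.

Let $\alpha_r$ be the coefficients of $\psi$ in the orthonormal Charlier polynomials. By (4.1), $\alpha_0=\alpha_1=0$, $\sum\alpha_r^2=1$ and $\sum r\alpha_r^2\to2$. The Charlier expansion of the bivariate Poisson law gives

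$$\rho(a,b):=\operatorname{cov}(\tilde S_a,\tilde S_b)=\frac1k\sum_{i,j}\sum_{r\ge2}\alpha_r^2\pi_{ij}^r\ge0 .$$

Put $Q(a,b)=k^{-1}\sum_{i,j}\pi_{ij}(1-\pi_{ij})$. Since $t(1-t)\le t-t^r\le(r-1)t(1-t)$ on $[0,1]$, we have, uniformly in $a$ and $b$,

$$Q\le1-\rho\le(1+o(1))\,Q. \tag{4.4}$$

Let $G_a$ be a centered Gaussian field with covariance $\rho$. Note that $Q\le k^{-1}\sum_i(1-\pi_{ii}^2)\le2P\{J_a\ne J_b\}$. By Lemma 3.1, the covering number at radius $r$ in the canonical metric of $G$ is therefore at most $C(k/r^4)^d$. Dudley's entropy bound yields a continuous version of $G$, and for the cells of Lemma 3.1 it gives

$$\mathbb E\max_D\sup_{a,b\in D}|G_a-G_b|\le C\sqrt{\delta\log(k/\delta)}. \tag{4.5}$$

**Lemma 4.1.** *Uniformly in $f$ and $u$,*

$$P\{\sup S_a\le u\}\le P\{\sup G_a\le u+k^{-1/20}\}+o(1),$$

*and the same holds with $S$ and $G$ interchanged.*

The last step of the proof combines the smooth maximum of Chernozhukov, Chetverikov and Kato (2013) with Poisson integration by parts, as in Peccati and Zheng (2010).

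**Proof.** We shall twice use the following form of the union bound. If polynomially many variables (in $k$) have $L_q$ norms at most $C_qk^{-\alpha+o(1)}$ for every fixed $q$, then their largest absolute value has expectation at most $k^{-\alpha+o(1)}$.

(1) *Reduction to finitely many directions.* Take $\delta=k^{-3}$ in Lemma 3.1, and pick one direction from each of the $O(k^{7d})$ cells. By (4.5), it is likely that $G$ oscillates by less than $1/k$ on every cell. We claim that for $S$ the likely oscillation is at most $k^{-1/2+o(1)}$.

If $n\le k^3$, a set $F_D$ contains $m$ or more observations with probability at most $1/m!$. So it is likely that none contains more than $\log k$. By (4.2), moving one observation changes $S_a$ by at most $2\Lambda/\sqrt n$, and the claim follows.

If $n>k^3$, let $a,b$ lie in the same cell. The sets $A_{a,j}\setminus A_{b,j}$ and $A_{b,j}\setminus A_{a,j}$ have equal probabilities, at most $\delta$. By (3.1), it is likely that $|n_{a,j}-n_{b,j}|\le\sqrt{n\delta}\log^2k$ for all such $a,b,j$. Then $|S_a-S_b|\le k\Lambda\sqrt\delta\log^2k$, as claimed.

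From now on $a,b$ range over the chosen directions.

(2) *Passage to a Poisson sample size.* It is likely that $|M-n|\le\sqrt n\log k$. Condition on such a value of $M$, and let $l$ lie between $M$ and $n$. Adding observation number $l+1$ changes the sum by at most $\Lambda/\sqrt n$. Given the first $l$ observations, with counts $n_{a,j}^{(l)}$, the change has mean

$$V_l=k^{-3/2}\sum_j\Delta\psi(n^{(l)}_{a,j}).$$

The total variation distance between the binomial $(l,1/k)$ law and the law of $N$ is at most $1/k+|l/k-\lambda|/\sqrt\lambda$ (see Barbour, Holst and Janson 1992, Ch. 1). By (4.1) and (4.2), $|\mathbb EV_l|\le C\Lambda\log k/\sqrt{nk}$.

One observation affects $V_l$ by at most $2\Lambda/(n\sqrt k)$. So the bounded differences inequality gives $\|V_l-\mathbb EV_l\|_q\le C_q\Lambda/\sqrt{nk}$. Summing over $l$, and applying Azuma's inequality to the martingale part, we obtain

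$$\|\tilde S_a-S_a\|_q\le C_q\Lambda\big(n^{-1/4}+k^{-1/2}\big)\log^2k .$$

Thus it is likely that $\max_a|\tilde S_a-S_a|\le k^{-1/5}$.

(3) *Comparison of $\tilde S$ with $G$.* The counts now refer to the Poisson sample. The function

$$\chi(m)=\int_0^1\mathbb E\,\Delta\psi\big(\mathrm{Bin}(m,s)+\mathrm{Poi}((1-s)\lambda)\big)\,ds,$$

with independent summands, is the standard solution of the Chen–Stein equation $m\chi(m-1)-\lambda\chi(m)=\psi(m)$. It inherits from (4.2) the bounds $|\chi|\le\Lambda/\sqrt\lambda$ and $|\Delta\chi|\le\Lambda/\lambda$.

For a function $F$ of the counts, of polynomial growth, let $F^{+x}$ be its value after a point is added at $x$. Mecke's formula for the Poisson process gives

$$\mathbb E[\tilde S_aF]=k^{-1/2}\,\mathbb E\int\chi(n_{a,J_a(x)})\,(F^{+x}-F)\,nf(x)\,dx. \tag{4.6}$$

The choice $F=\tilde S_b$ shows that $\rho(a,b)$ is the expectation of

$$\Gamma_{ab}=\frac\lambda k\sum_{i,j}\pi_{ij}\,\chi(n_{a,i})\,\Delta\psi(n_{b,j}).$$

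An added point affects one row and one column of this sum, so it changes $\Gamma_{ab}$ by at most $2\Lambda^2/\sqrt{nk}$. The same number is a Lipschitz constant of $\mathbb E(\Gamma_{ab}\mid M)$ as a function of $M$. Using bounded differences given $M$, we get $\|\Gamma_{ab}-\rho(a,b)\|_q\le C_q\Lambda^2/\sqrt k$. Hence $\mathbb E\max|\Gamma_{ab}-\rho(a,b)|\le k^{-1/2+o(1)}$.

For a smooth function $\Phi$, let $\Phi_r$ be the supremum of the sum of the absolute values of its partial derivatives of order $r$. Take $G$ independent of $\tilde S$, and differentiate $\mathbb E\,\Phi(\sqrt t\,\tilde S+\sqrt{1-t}\,G)$ with respect to $t$. Use Gaussian integration by parts for $G$, and (4.6) with a Taylor expansion for $\tilde S$. This yields

$$|\mathbb E\Phi(\tilde S)-\mathbb E\Phi(G)|\le\Phi_2\,\mathbb E\max|\Gamma_{ab}-\rho(a,b)|+\Phi_3\,n(\Lambda/\sqrt n)^3 .$$

Now let $\Phi(y)=\zeta\big(\log\sum_ae^{\beta(y_a-u)}\big)$, where $\zeta$ is a fixed smooth step function and $\beta=k^{1/10}$. Then $\Phi_r\le C\beta^r$ for $r\le3$, so the right hand side tends to 0. Also, $\Phi$ equals the indicator of $\{\max y_a\le u\}$ unless $|\max y_a-u|\le C(\log k)/\beta$. Together with (1) and (2), this proves the lemma. ∎

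By (4.3) and Lemma 4.1, it suffices to prove Propositions 2.1 and 2.3 for $\sup G_a$ in place of $T^*$, allowing the level to shift by $o(1/L)$.

**Proof of Proposition 2.3.** Take $\delta=\log^{-2}k$ in Lemma 3.1. There are at most $m=C(k\log^4k)^d$ cells. By (4.5), the largest oscillation of $G$ on a cell has expectation $O(1/L)$. By the union bound, it is likely that the maximum over one point from each cell is at most

$$\sqrt{2\log m}\le L+(4d\log\log k+C)/L .$$

Markov's inequality for the oscillation completes the proof. ∎

## 5. Correlation between neighboring directions

From now on $f$ is regular, and constants may depend on it. For a unit vector $a$, write $x=ta+y$ with $y\in a^\perp$. Let $f_a(t)$ be the marginal density, and let $m_a(t)$ be the conditional mean of $y$ given $t$. Define a norm on $a^\perp$ by

$$\|h\|_a=\iint|h^T(y-m_a(t))|\,f(ta+y)\,f_a(t)\,dy\,dt. \tag{5.1}$$

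Since $(1+|y|)^{1-p-\eta}$ is integrable on $R^d$, we have $\|h\|_a\le C|h|$. Let $\vartheta\in[0,\pi/2]$ denote the angle between the lines spanned by $a$ and $b$.

**Lemma 5.1.** *(i) Let $a_k\to a$ and $e_k\to e$ be unit vectors with $e_k\perp a_k$, and let $0<k\varepsilon_k\to0$. Then $Q(a_k,a_k+\varepsilon_ke_k)\sim2k\varepsilon_k\|e\|_a$.*

*(ii) For some $\gamma>0$, we have $1-Q(a,b)\le C(k\vartheta)^{-\gamma}$ for all $a,b$.*

*(iii) For large $k$, we have $C^{-1}\min(1,k\vartheta)\le Q(a,b)\le Ck\vartheta$ for all $a,b$.*

**Proof.** We begin in the setting of (i), but assume only that $s_k=k\varepsilon_k\to s\in[0,\infty)$. Write $\varepsilon=\varepsilon_k$. Use coordinates $(z,y)$ along and orthogonal to $a_k$, identifying $a_k^\perp$ with $a^\perp$ by rotations that tend to the identity. In these coordinates the density $f^{(k)}(z,y)$ is at most $C(1+|y|)^{-p-\eta}$. This bound justifies dominated convergence below.

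The $i$th bins in the two directions have the form $\{t_{i-1}<z\le t_i\}$ and $\{t'_{i-1}<z+\varepsilon e_k^Ty\le t'_i\}$. Put

$$\beta_i^+=\sum_{j>i}\pi_{ij},\qquad\beta_i^-=\sum_{j<i}\pi_{ij},\qquad\beta_i=\beta_i^++\beta_i^-,\qquad q_i=1-\sum_j\pi_{ij}^2 .$$

Then $Q=\int_0^1q_{\lceil kv\rceil}\,dv$, and

$$2\beta_i(1-\beta_i)+2\beta_i^+\beta_i^-\le q_i\le2\beta_i. \tag{5.2}$$

The half-spaces $\{z\le t_i\}$ and $\{z+\varepsilon e_k^Ty\le t_i\}$ differ by a set of probability at most $C\varepsilon$. So the second has probability within $C\varepsilon$ of $i/k$, and moving its boundary to $t_i'$ alters it by at most $C\varepsilon$. Hence $\beta_i\le Ck\varepsilon$. This bound involves no passage to the limit, and it gives the upper bound in (iii).

For almost every $v\in(0,1)$, the $v$-quantile $t$ of $f_a$ is unique, $f_a(t)>0$, and $f$ is continuous at $ta+y$ for almost all $y$. The last assertion follows from Fubini's theorem. Fix such a $v$, and let $i=\lceil kv\rceil$. Then $t_{i-1}$ and $t_i$ tend to $t$, and $k(t_i-t_{i-1})\to1/f_a(t)$. For each $\tau$,

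$$\frac1\varepsilon\int dy\int_{t_i}^{t_i+\varepsilon(\tau-e_k^Ty)}f^{(k)}(z,y)\,dz\to f_a(t)\,\big(\tau-e^Tm_a(t)\big).$$

The left hand side is monotone in $\tau$ and vanishes at $\tau=(t_i'-t_i)/\varepsilon$. So this ratio tends to $e^Tm_a(t)$, and the same holds with $i-1$ in place of $i$.

For given $y$, the points of bin $i$ that move to a higher bin fill a $z$-interval of length $\min\{t_i-t_{i-1},(t_i-t_i'+\varepsilon e_k^Ty)_+\}$. The points that move to a lower bin are described similarly. Therefore, with $1/0=\infty$,

$$\frac{\beta_i^\pm}{s_k}\to\int\min\Big\{\frac1{sf_a(t)},\ \big(e^T(y-m_a(t))\big)_\pm\Big\}\,f(ta+y)\,dy. \tag{5.3}$$

If $s=0$, insert this in (5.2) and integrate with $dv=f_a(t)\,dt$. As $q_i/s_k$ is bounded, we obtain (i). If $s>0$, both limits in (5.3) are positive, because $e^T(y-m_a(t))$ is conditionally centered and nondegenerate. Then (5.2) and Fatou's lemma give $\liminf Q>0$.

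For (ii), we may assume $s=k\vartheta\ge1$. Call a bin narrow if its width is at most $s^{1/3}/k$. The two-dimensional marginal densities of $f$ are uniformly bounded, so $\pi_{ij}\le Cs^{-1/3}$ if both bins are narrow. In either direction, at most $2ks^{-1/6}$ of the other bins lie within $[-s^{1/6},s^{1/6}]$, and at most $Cks^{-\eta/6}+2$ bins reach outside. Since $(\pi_{ij})$ is doubly stochastic,

$$1-Q=\frac1k\sum\pi_{ij}^2\le C\big(s^{-1/6}+s^{-\eta/6}+1/k\big).$$

As $s\le\pi k/2$, this proves (ii).

If the lower bound in (iii) failed, there would be a subsequence with $Q/\min(1,k\vartheta)\to0$, along which the unit vectors involved converge and $k\vartheta\to s\in[0,\infty]$. The preceding arguments exclude each of the cases $s=0$, $0<s<\infty$ and $s=\infty$. ∎

## 6. Extreme values

Consider a norm on $R^d$ of the form $\|h\|=\int|h^Tw|\,\nu(dw)$, such as (5.1). There is a continuous centered Gaussian field $B$ with $B(0)=0$ and $\operatorname{var}(B(h)-B(h'))=\|h-h'\|$. Put

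$$W(h)=\sqrt2B(h)-\|h\|,\qquad\mathcal H(K)=\mathbb E\sup_Ke^{W}$$

for compact $K$. Under the probability measure $e^{W(x)}dP$, the field $W-W(x)$ has the original law of $W(\cdot-x)$, as one sees by calculating its mean. Hence

$$\mathbb E\,\Phi(e^W)=\mathbb E\,\Phi(e^{W(\cdot-x)}) \tag{6.1}$$

for every nonnegative functional $\Phi$ that is homogeneous of degree one.

In particular $\mathcal H$ is translation invariant. It is also monotone and subadditive. By covering one parallelotope with translates of another, we see that the *Pickands constant*

$$H=\lim_{R\to\infty}\mathcal H(RK)/\operatorname{vol}(RK)$$

exists and is the same for all parallelotopes $K$. A linear substitution in the norm thus multiplies $H$ by the absolute determinant. For $d=1$, the classical value is $H=\|1\|$. We write $H_a$ for the constant belonging to (5.1).

We need two standard facts. Let $\Psi$ be the standard normal tail probability.

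*Pickands' lemma* (in this form, Dębicki, Hashorva and Liu 2017, Theorem 2.5). Let $Y_k$ be continuous centered Gaussian fields with unit variance on a compact set $K$, and let $u\to\infty$ with $k$. Suppose that $u^2[1-\operatorname{corr}(Y_k(h),Y_k(h'))]$ is bounded by $C|h-h'|$ and tends to $\|h-h'\|$. Then

$$P\{\sup_KY_k>u\}\sim\mathcal H(K)\Psi(u). \tag{6.2}$$

*Berman's normal comparison inequality* (in this form, Li and Shao 2002). Suppose that a standardized Gaussian vector with correlations $\rho_{ij}\ge0$ is split into groups. If the groups are made independent, the probability that the maximum is at most $u$ changes by at most

$$\sum\rho_{ij}\exp\{-u^2/(1+\rho_{ij})\}, \tag{6.3}$$

where the sum extends over pairs in different groups.

**Proof of Proposition 2.1.** We shall obtain the assertion with

$$c(f)^d=d!\int H_a\,da . \tag{6.4}$$

Here and below, $da$ is surface measure on a unit hemisphere. Let $u=u_k+(x+o(1))/L$. Then $u^2\sim2d\log k$, and

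$$(2ku^2)^d\,\Psi(u)\to\tau:=d!\,e^{-x}.$$

Since $G_{-a}=G_a$, we may parametrize directions as $a(\xi)=\xi/|\xi|$, where $\xi$ runs through one face from each opposite pair of faces of $[-1,1]^p$. Fix integers $r,R$ and a small $\kappa>0$. Divide the faces successively into congruent cubes of three sizes:

- *regions*, with side asymptotic to $k^{\kappa-1}$;
- *blocks*, with side asymptotic to $R/(2ku^2)$;
- *units*, $R^d$ to a block.

The *grid* consists of the midpoints of $r^d$ congruent subcubes of each unit.

Rescale so that a unit has side 1. By (4.4) and Lemma 5.1, Pickands' lemma applies along every sequence of blocks converging to a point $\xi$, with the norm $h\mapsto\|a'(\xi)h\|_{a(\xi)}$. Write $\mathcal H_\xi$ for the corresponding set function. These norms are uniformly bounded, so by compactness the exceedance probabilities of the blocks are uniformly $O(\Psi(u))$. We may therefore sum (6.2) by bounded convergence.

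Put $g_r(\xi)=\mathcal H_\xi([0,1]^d)-\mathcal H_\xi(\text{grid}\cap[0,1]^d)$. This tends boundedly to 0 as $r\to\infty$. Summing over units and over blocks, we find

$$\limsup P\{\sup G>u\ge\max_{\rm grid}G\}\le\tau\int g_r\,d\xi, \tag{6.5}$$

$$\sum_{\rm blocks}P\{\max_{\rm grid\,\cap\,block}G>u\}\to\tau\int R^{-d}\,\mathcal H_\xi(\text{grid}\cap[0,R]^d)\,d\xi. \tag{6.6}$$

The last integrand is within $g_r(\xi)$ of $R^{-d}\mathcal H_\xi([0,R]^d)$, since the discretization loss on a block is at most the sum of the losses on its units.

Next we pass from blocks to regions. For two points of a region at rescaled distance $t$, Lemma 5.1(iii) gives

$$P\{G_a>u,G_b>u\}\le P\{G_a+G_b>2u\}\le\Psi(u)e^{-u^2(1-\rho)/4}\le\Psi(u)\big(e^{-c_0t}+k^{-c_0}\big),$$

where $c_0>0$ depends only on $f$. A region contains $k^{\kappa d+o(1)}$ grid points. The sum over pairs lying in different blocks of a common region is thus $O(r^{2d}/R)+o(1)$, if $\kappa d<c_0$. By Bonferroni's inequality, replacing blocks by regions changes the sum in (6.6) by no more than this. The terms of the new sum tend uniformly to 0.

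Finally, we show that the regions may be treated as independent. Split (6.3), taken over grid points in different regions, into three parts.

1. Pairs with $k\vartheta\le1$ lie within $C/k$ of the boundary of a region. There are at most $k^{d-\kappa+o(1)}$ of them, and each contributes at most $e^{-u^2/2}=k^{-d+o(1)}$.
2. There are at most $k^{d+\kappa d+o(1)}$ pairs with $1<k\vartheta\le k^\kappa$. Their correlations are bounded away from 1, so each contributes at most $k^{-d-c_1}$, with $c_1>0$ independent of $\kappa$.
3. There are at most $k^{2d+o(1)}$ other pairs. By Lemma 5.1(ii), each contributes at most $k^{-\kappa\gamma-2d+o(1)}$.

For small $\kappa$, all three parts tend to 0. Thus $P\{\max_{\rm grid}G\le u\}=e^{-\Sigma}+o(1)$, where $\Sigma$ is the sum over regions. Let $k$, $R$ and $r$ tend to infinity in this order, use (6.5), and change variables from $\xi$ to $a$. We obtain

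$$P\{\sup G\le u\}\to\exp\Big(-\tau\int H_a\,da\Big).$$

Affine invariance of $c(f)$ follows from that of $E^*$, and positivity from Lemma 7.1 below. ∎

## 7. Dependence on the density

We prove Proposition 2.2 with two lemmas. The first estimates the Pickands constant of any of our norms by a volume. Its lower bound uses the change of measure device of Dieker and Yakir (2014).

**Lemma 7.1.** *Let $I=\int_{R^d}e^{-\|h\|}dh$. Then $4^{-d}\le HI\le10^d$.*

**Proof.** For a cube $K$, (6.1) gives

$$\mathcal H(K)=\int_K\mathbb E\Big[e^{W(x)}\frac{\sup_Ke^W}{\int_Ke^W}\Big]dx=\int_K\mathbb E\,\frac{\sup_{K-x}e^W}{\int_{K-x}e^W}\,dx .$$

The last supremum is at least 1, so the last ratio is at least $1/\int_{R^d}e^{W/2}$. Since $\mathbb Ee^{W(h)/2}=e^{-\|h\|/4}$, Jensen's inequality yields $H\ge1/(4^dI)$.

For the upper bound, put $A(\alpha)=\mathbb E\sup_he^{W(h)-\alpha\|h\|}$. This is finite for $\alpha>0$, as we see by summing over unit cubes. The triangle inequality gives

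$$\int e^{-\|x\|/3-3\|h-x\|}dx\ge(3/10)^dI\,e^{-\|h\|/3}.$$

Multiply by $e^{W(h)}$, take the supremum over $h$ inside the integral, and apply (6.1). We get $3^dI\,A(3)\ge(3/10)^dI\,A(1/3)$, that is, $A(1/3)\le10^dA(3)$.

On the other hand, $B(9h)$ has the law of $3B(h)$ as a process. So $\sup(\sqrt2B-\frac43\|\cdot\|)$ has the law of $3\sup(\sqrt2B-4\|\cdot\|)$. By Jensen's inequality, $A(1/3)\ge A(3)^3$. Hence $A(3)\le10^{d/2}$.

Let $K^r$ be the $r$-neighborhood of $K$. Another application of (6.1) gives

$$\mathcal H(K)\int_{|x|\le r}e^{-3\|x\|}dx\le\int_{K^r}\mathbb E\sup_he^{W(h)-3\|h-x\|}dx=\operatorname{vol}(K^r)A(3).$$

Let first $K$ and then $r$ grow. It follows that $HI\le3^d10^{d/2}\le10^d$. ∎

The norm (5.1) is built from mean deviations. Let $Y,Y'$ be independent copies of $y$ given $t$. We compare it with the norm built from mean differences:

$$\|h\|_a=\int f_a(t)^2\,\mathbb E|h^T(Y-m_a(t))|\,dt,\qquad\|h\|_a^\circ=\int f_a(t)^2\,\mathbb E|h^T(Y-Y')|\,dt .$$

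Jensen's inequality and the triangle inequality are both strict here, since the conditional laws have densities. Thus

$$\tfrac12\|h\|_a^\circ<\|h\|_a<\|h\|_a^\circ\qquad(h\ne0). \tag{7.1}$$

This is an infinitesimal form of the inequality of Diaconis and Graham (1977) between Spearman's footrule and Kendall's distance. The next lemma makes precise the remark about ties in Section 1.

**Lemma 7.2.** *Let $Z_a\subset a^\perp$ be the convex body with support function $\|\cdot\|_a^\circ$. Then, for every regular $f$,*

$$\int\operatorname{vol}(Z_a)\,da=2^d/d! .$$

**Proof.** Let $f^\circ(w)=\int f(x)f(x+w)\,dx$ be the density of $X-X'$. Then $\|h\|^\circ_a=\int_{a^\perp}|h^Tw|f^\circ(w)\,dw$, so $Z_a$ is a zonoid. The volume formula for zonoids gives

$$\operatorname{vol}(Z_a)=\frac{2^d}{d!}\int_{(a^\perp)^d}|\det(w_1,\dots,w_d)|\prod_if^\circ(w_i)\,dw_1\cdots dw_d .$$

The linear Blaschke–Petkantschin formula says that $|\det(w_1,\dots,w_d)|\,dw_1\cdots dw_d\,da$ is Lebesgue measure on $(R^p)^d$. (For both formulas, see Schneider and Weil 2008.) Since $f^\circ$ integrates to 1, the assertion follows. ∎

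**Proof of Proposition 2.2.** Let $I_a$ and $I_a^\circ$ be the integrals of Lemma 7.1 for the two norms. By (7.1), $I_a^\circ\le I_a\le2^dI_a^\circ$. Moreover, $I_a^\circ$ is $d!$ times the volume of the polar body of $Z_a$.

The product of the volumes of a centered zonoid and its polar is at least $4^d/d!$ (Reisner 1986). By the Blaschke–Santaló inequality, it is at most $\pi^d/\Gamma(1+d/2)^2\le(2\pi)^d/d!$. So $4^d\le I_a^\circ\operatorname{vol}(Z_a)\le(2\pi)^d$, and Lemma 7.1 yields

$$(16\pi)^{-d}\operatorname{vol}(Z_a)\le H_a\le(5/2)^d\operatorname{vol}(Z_a).$$

Integrate over $a$. By (6.4) and Lemma 7.2, $(8\pi)^{-d}\le c(f)^d\le5^d$.

Now let $p=2$, and let $e\perp a$ be a unit vector. Then

$$c(f)=\int\|e\|_a\,da,\qquad\int\|e\|_a^\circ\,da=1 .$$

So $1/2<c(f)<1$ by (7.1). In fact, $c(f)$ is a weighted average, over all lines, of the ratio of conditional mean deviation to conditional mean difference. This ratio is $1/\sqrt2$ for a normal law and $3/4$ for a uniform law on an interval, which gives the two special values.

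To find the range, let $f$ be circularly symmetric, so that $m_a(t)=0$. Let $y,y'$ be the signed positions of $X,X'$ on their connecting line, measured from the point nearest to the origin. Since $dx\,dx'=|y-y'|\,dy\,dy'\,dt\,da$,

$$c(f)=\mathbb E\frac{|y|+|y'|}{2|y-y'|}=\frac12\,\mathbb E\max\Big\{1,\frac{\big||X|^2-|X'|^2\big|}{|X-X'|^2}\Big\}.$$

Let $r<1$ be the ratio of the smaller to the larger of $|X|$ and $|X'|$, and let $\phi$ be the angle between $X$ and $X'$. It is uniform on $[0,\pi]$ and independent of $r$. The last quotient is the Poisson kernel $(1-r^2)/(1-2r\cos\phi+r^2)$. It exceeds 1 exactly for $\phi<\arccos r$, and its integral over that interval is $\pi-\arccos r$. Hence

$$c(f)=\frac12+\frac1\pi\,\mathbb E\arcsin\frac{\min(|X|,|X'|)}{\max(|X|,|X'|)}. \tag{7.2}$$

Take $f$ proportional to $|x|^{-2}$ on $1\le|x|\le e^s$, and zero elsewhere. Then $r=e^{-s|U-U'|}$, with $U,U'$ independent and uniform on $(0,1)$. As $s$ runs through $(0,\infty)$, the value (7.2) runs through all of $(1/2,1)$. This proves (ii).

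It remains to show that $c$ is not constant for $p>2$. For spherically symmetric $f$, with two-dimensional marginal $f_2$, the norm (5.1) is $c(f_2)|h|/\pi$. So $c(f)$ equals $c(f_2)$ times a positive number depending only on $p$. For a normal density, $c(f_2)=1/\sqrt2$. For the equal mixture of $N(0,4^jI_p)$, $j=1,\dots,m$, formula (7.2) shows that $c(f_2)\to1/2$ as $m\to\infty$. ∎

## 8. Remaining questions

The constants in Proposition 2.2(i) are crude, and I do not know the exact range of $c(f)$ for $p\ge3$.

Proposition 2.1 gives no rate of convergence, and it is not claimed to hold uniformly in $f$. Extreme value limits are usually approached slowly, so the accuracy for moderate $k$ should be checked by simulation.

Finally, the bins were cut at quantiles of the density that generates the sample. This covers the null hypothesis when a fitted density is checked against fresh data. If the same data are used for fitting and for checking, a separate argument is needed.
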